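\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bigO}{\mathcal O}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Fast parallel methods for saddle point dynamics and nonexpansive iterations: continuous-time smoothing and discrete algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parallel computation of a trajectory $z_{i+1}=T_i(z_i)$, $0\le i<N$, where the $T_i$ are black-box nonexpansive maps of the Euclidean space $\R^n$. This includes primal-dual splitting for nonsmooth and time-varying saddle point problems. No differentiability, strict contraction or gradient structure is assumed. We construct a continuous path of Gaussian-smoothed trajectories that joins a constant trajectory to the true one, and show that the nonlinearity of a smoothed map is controlled by its dissipation, whatever its rotation. Two discretizations of the path give randomized algorithms. For inverse polynomial relative accuracy and with polynomially many queries, the first computes all $N$ states in $\bigO(\sqrt{nN})$ rounds of queries. The second is a globally convergent Newton method that attains the same bound up to logarithmic factors, also when arithmetic depth is counted. In the same regime, every randomized algorithm needs $\Omega(\min\{N,n\})$ rounds. Thus general nonexpansive iterations can be evaluated in $o(N)$ rounds exactly when $N/n\to\infty$. For small-step gradient descent-ascent on $L$-smooth convex-concave functions over a time interval of length $\mathsf T$, we obtain $\sqrt{n(1+L\mathsf T)}$ rounds up to logarithmic factors.
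\end{abstract}

\section{Introduction}

Many methods for convex-concave saddle point problems are stable for one reason: their steps do not increase distances. This holds for the proximal point method, for Douglas--Rachford and Peaceman--Rachford splitting \cite{LM}, and, in a suitable Euclidean norm, for the Chambolle--Pock method \cite{CP,HY}. We therefore consider the recursion
\begin{equation}\label{prob}
 z_{i+1}=T_i(z_i),\qquad i=0,\dots,N-1,
\end{equation}
where $z_0\in\R^n$ is given and $\|T_i(x)-T_i(y)\|\le\|x-y\|$ for all $x,y\in\R^n$. The maps may change arbitrarily with $i$, as they do for online, stochastic and time-varying problems. They are available only through evaluations. Direct computation takes $N$ consecutive evaluations, and we ask how many rounds are needed if polynomially many evaluations can be made at once.

Our starting point is the work of He and Fang \cite{HF} on $\min_x\max_y f(x)+\ip{Kx}{y}-g(y)$. The saddle operator of this problem is a convex gradient plus a skew-symmetric matrix. The rotation caused by that matrix is what slows explicit methods down. He and Fang absorb it in one linear system per iteration, and obtain accelerated rates with stepsizes that do not depend on $K$. Their argument needs the rotation to be linear and known, and the remainder to be a smooth gradient. A general convex-concave dynamic has no such splitting. This raises the question of whether linear systems can still carry such a dynamic over long stretches of time, when the rotation is unknown and depends on the state.

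Methods that update a whole trajectory at once are surveyed in \cite{GWZ}; see \cite{AKS} for their use on optimization algorithms. Picard iteration converges globally, but the known bounds on its number of rounds are linear in the product of the Lipschitz constant and the time horizon \cite{ACV,ZS}. Newton's method for \eqref{prob} solves one linear recursion per step, which can be done in polylogarithmic parallel time. It was developed for initial value problems in \cite{BZ,ChPh} and for recurrent networks in \cite{Lim,Gon,GonThesis}. The global guarantees known to us either use smoothness and strict contraction, or reduce to the fact that $k$ steps make the first $k$ states exact. Saddle point dynamics typically lack strict contraction, because rotation preserves errors indefinitely. Tabulating the maps on a grid takes exponentially many queries in $n$. To our knowledge, no $o(N)$ bound with polynomially many queries was known for \eqref{prob} outside very small dimensions.

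Several of our tools come from parallel convex minimization. Gaussian smoothing, and the reuse of one batch of samples on a whole ball by reweighting, appear in \cite{BJLLS,Resque}. Stability of the Hessian of a smoothed convex function is used in \cite{JST} to reduce arithmetic depth. We also use the short-step path-following scheme of interior point theory \cite{NN}, and a staggered schedule similar to the diagonal updates of \cite{ZS}. An earlier square-root parallel bound related to nonexpansiveness is the interior point algorithm for stable matching in \cite{FMP}, which concerns explicitly given Boolean networks.

We show that nonexpansiveness alone is enough for a polynomial parallel speedup once $N$ is polynomially larger than $n$. Below, $\varepsilon$ is the error over the whole trajectory relative to $\sum_i\|T_i(z_0)-z_0\|$, and the algorithms succeed with probability at least $0.9$. There are three contributions.

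{\bf (a) Continuous-time analysis.} We construct a path of smoothed trajectories that starts at the constant trajectory and converges to the solution of \eqref{prob}. Changes in the smoothing of different steps add in squares, so their combined effect grows like $\sqrt N$ rather than $N$ (Theorem \ref{thm:path}). We also prove that every Gaussian-smoothed nonexpansive map satisfies inequalities of self-concordance type, in which the dissipation takes the place of the Hessian of a barrier (Proposition \ref{prop:rigid}). This replaces the explicit splitting used in \cite{HF}.

{\bf (b) Discrete-time analysis.} A reweighting scheme solves \eqref{prob} in
\[
 \bigO\big(\sqrt{nN}+\log(1/\varepsilon)\big)
\]
rounds with $\mathrm{poly}(n,N,1/\varepsilon)$ queries (Theorem \ref{thm:reweight}). A Newton scheme solves it in
\[
 \bigO\big(\sqrt{nN\log(nN/\varepsilon)}\,\log N\big)
\]
rounds with $\mathrm{poly}(n,N)$ queries and polylogarithmic arithmetic depth per round (Theorem \ref{thm:newton} and Remark \ref{rem:scale}). The total work is a large polynomial in both cases, and we do not optimize it.

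{\bf (c) A sharp threshold.} Every randomized algorithm that handles all nonexpansive maps with $W$ queries needs
\[
 \min\Big\{N,\Big\lfloor\frac{(n-1)\log(1/\varepsilon)}{\log(2W)}\Big\rfloor\Big\}
\]
rounds (Theorem \ref{thm:lower}). For inverse polynomial accuracy and polynomial work, $o(N)$ rounds are therefore possible if and only if $N/n\to\infty$. We do not determine the optimal number of rounds far above this threshold.

\subsection{Organization}

Section \ref{sec:prelim} fixes the model and records two facts about Gaussian averages. Section \ref{sec:cont} analyzes the smoothing path. Section \ref{sec:disc} contains the algorithms and the lower bound. Section \ref{sec:app} applies the results to saddle point problems, and Section \ref{sec:concl} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

After a translation we may take $z_0=0$. The following assumption is in force through Section \ref{sec:disc}.

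\begin{assumption}\label{ass}
We have $n,N\ge2$, $z_0=0$ and $0<\varepsilon\le1/2$. The maps $T_i:\R^n\to\R^n$ are nonexpansive for the Euclidean norm, and a number $R>0$ with $\sum_{i<N}\|T_i(0)\|\le R$ is given.
\end{assumption}

One round suffices to compute this sum. It lies between $\max_i\|z_i\|$ and $2N\max_i\|z_i\|$, so measuring errors relative to the size of the trajectory changes $\varepsilon$ by a factor of at most $2N$. We call $(w_0,\dots,w_N)$ an \emph{$\varepsilon$-solution} if $\max_i\|w_i-z_i\|\le\varepsilon R$.

A \emph{query} $(i,x)$ returns $T_i(x)$. A \emph{round} is a batch of queries chosen from the answers of earlier rounds and from internal randomness. Arithmetic is over the reals, and Gaussian samples are available. Throughout, $\xi$ and $\xi'$ are independent standard Gaussian vectors in $\R^n$, logarithms are natural, and
\[
 b:=\log(20nN/\varepsilon)\ge5,\qquad p:=\log(4N)\ge2 .
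\]

A nonexpansive map $T$ has a derivative $T'$ almost everywhere, with $\|T'\|\le1$. We set $T'=0$ elsewhere. Its smoothing $G(x,\sigma):=\E\,T(x+\sigma\xi)$ is infinitely differentiable for $\sigma>0$, and
\begin{equation}\label{eq:stein}
 \partial_xG(x,\sigma)=\E\,T'(x+\sigma\xi)=\sigma^{-1}\E\big[(T(x+\sigma\xi)-T(x))\xi^\top\big].
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $T$ be nonexpansive.
\begin{itemize}
\item[(i)] For all $x,x'\in\R^n$ and $\sigma,\sigma'\ge0$,
\[
 \|G(x,\sigma)-G(x',\sigma')\|^2\le\|x-x'\|^2+n(\sigma-\sigma')^2 .
\]
\item[(ii)] For $w,a\in\R^n$, the random vector
\[
 Y=T(w)+\big(T(w+\sigma\xi)-T(w)\big)e^{\ip{a}{\xi}-\|a\|^2/2}
\]
has mean $G(w+\sigma a,\sigma)$, and $\E\|Y-\E Y\|^2\le\sigma^2e^{\|a\|^2}(n+4\|a\|^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Jensen's inequality, the left side in (i) is at most $\E\|x-x'+(\sigma-\sigma')\xi\|^2$, which equals the right side. In (ii), the exponential factor is the density of $\xi+a$ with respect to the law of $\xi$. This gives the mean. The variance is at most
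\[
 \sigma^2\E\big[\|\xi\|^2e^{2\ip a\xi-\|a\|^2}\big]=\sigma^2e^{\|a\|^2}\E\|\xi+2a\|^2=\sigma^2e^{\|a\|^2}(n+4\|a\|^2).\qedhere
\]
\end{proof}

We write $\partial_a$ for the derivative with respect to $x$ in the direction $a$.

\begin{lemma}\label{lem:harnack}
Let $q:\R^n\times\R^n\to[1/N,3]$ be measurable, and let $\psi(x,\sigma)=\E\,q(x+\sigma\xi,x+\sigma\xi')$ for $\sigma>0$. Then
\[
 |\partial_a\psi|\le\frac{4p\|a\|}{\sigma}\,\psi,\qquad|\sigma\partial_\sigma\psi|\le6p\sqrt n\,\psi .
\]
\end{lemma}

\begin{proof}
Differentiating the Gaussian density shows that both derivatives have the form $\E[qY]$, with $Y=\ip{a}{\xi+\xi'}/\sigma$ and $Y=\|\xi\|^2+\|\xi'\|^2-2n$, respectively. Their $L^2$ norms are $\sqrt2\|a\|/\sigma$ and $2\sqrt n$. By Gaussian hypercontractivity \cite[Chapter 5]{Janson}, a polynomial of degree at most two in Gaussian variables satisfies $\|Y\|_{L^p}\le(p-1)\|Y\|_{L^2}$ for $p\ge2$. H\"older's inequality, together with $q\le3$ and $\psi\ge1/N$, gives
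\[
 |\E[qY]|\le3^{1/p}\psi^{1-1/p}\|Y\|_{L^p}\le(3N)^{1/p}\psi\|Y\|_{L^p}\le e\,p\,\psi\|Y\|_{L^2}.
\]
The claims follow from $\sqrt2e<4$ and $2e<6$.
\end{proof}

\section{Convergence analysis for the continuous-time smoothing path}\label{sec:cont}

For an angle $\varphi\in[0,\pi/2]$, define
\[
 H_i(x,\varphi):=\cos\varphi\;G_i\big(x,R\varphi/\sqrt n\big),
\]
where $G_i$ is the smoothing of $T_i$. Each $H_i(\cdot,\varphi)$ is nonexpansive, $H_i(\cdot,\pi/2)=0$ and $H_i(\cdot,0)=T_i$. Primes on $H_i$ denote derivatives in $x$. We lower the angles along an artificial time $t\ge0$, starting with the earliest steps:
\begin{equation}\label{eq:schedule}
 \varphi_i(t):=\frac\pi2\exp\Big(-\Big(t-\frac{bi}{N}\Big)_+\Big),\qquad
 \sigma_i(t):=\frac{R\varphi_i(t)}{\sqrt n},\qquad0\le i\le N .
\end{equation}
The radii $\sigma_i(t)$ are nondecreasing in $i$, and $|\dot\varphi_i|\le\varphi_i$. The \emph{smoothing path} is
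\begin{equation}\label{eq:path}
 u_0(t)=0,\qquad u_{i+1}(t)=H_i\big(u_i(t),\varphi_i(t)\big).
\end{equation}
It is continuous and piecewise smooth, $u(0)=0$, and $u(t)\to z$ as $t\to\infty$. Except at finitely many times it obeys
\begin{equation}\label{eq:dyn}
 \dot u_{i+1}=H_i'\,\dot u_i+\dot\varphi_i\,\partial_\varphi H_i .
\end{equation}

The analysis uses the \emph{dissipation form}
\[
 D_i(x,\varphi)[h,v]:=\Big(1+\frac1N\Big)\ip hv-\ip{H_i'(x,\varphi)h}{H_i'(x,\varphi)v},\qquad D_i[v]:=D_i[v,v].
\]
It is positive definite. Up to the term $\|v\|^2/N$, it measures the squared length that $v$ loses in one step, so a rotation contributes nothing to it. The next proposition bounds the second derivatives of $H_i$ in terms of this form. Part (i) is an analogue of the Hessian stability in \cite{JST}. Part (iii) uses the classical identity that recovers the second derivatives of a deformation from the first derivatives of its strain; compare \cite{John}.

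\begin{proposition}\label{prop:rigid}
Fix $i$ and $\varphi\in(0,\pi/2]$, and put $\sigma=R\varphi/\sqrt n$, $H=H_i$ and $D=D_i$. At every $x$, and for all $a,h,v\in\R^n$,
\begin{itemize}
\item[(i)] $|\partial_aD[v]|\le\dfrac{4p}{\sigma}\|a\|D[v]$ and $|\varphi\,\partial_\varphi D[v]|\le7p\sqrt n\,D[v]$;
\item[(ii)] $\|H''[a,v]\|\le\dfrac1\sigma\|a\|D[v]^{1/2}$;
\item[(iii)] $|\ip{H'v}{H''[h,h]}|\le\dfrac{4p}\sigma\Big(\|h\|D[h]^{1/2}D[v]^{1/2}+\dfrac12\|v\|D[h]\Big)$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i) and (ii) we may assume $\|v\|=1$. Apply Lemma \ref{lem:harnack} to
\[
 q(y,y')=1+\frac1N-\ip{T_i'(y)v}{T_i'(y')v}.
\]
By independence and \eqref{eq:stein}, $\psi=1+1/N-\|\partial_xG_i\,v\|^2$. Hence
\begin{equation}\label{eq:Dpsi}
 D[v]=(1+1/N)\sin^2\varphi+\psi\cos^2\varphi .
\end{equation}
This gives the first bound in (i). Moreover,
\[
 \varphi\,\partial_\varphi D[v]=2\varphi\sin\varphi\cos\varphi\,\|\partial_xG_i\,v\|^2+\cos^2\varphi\;\sigma\partial_\sigma\psi .
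\]
Since $\varphi\cos\varphi\le\sin\varphi$, the absolute value is at most $(2+6p\sqrt n)D[v]$. This proves (i).

Let $X=T_i'(x+\sigma\xi)v$. Differentiating the Gaussian density gives
\[
 H''[a,v]=\sigma^{-1}\cos\varphi\;\E\big[\ip a\xi(X-\E X)\big].
\]
We have $\E\|X-\E X\|^2\le1-\|\E X\|^2\le\psi$. The Cauchy--Schwarz inequality and \eqref{eq:Dpsi} prove (ii).

Finally, the definition of $D$ and the symmetry of $H''$ give
\[
 \ip{H'v}{H''[h,h]}=\tfrac12\,\partial_vD[h,h]-\partial_hD[h,v].
\]
By (i), the symmetric form $\partial_hD$ has norm at most $4p\|h\|/\sigma$ with respect to the inner product $D$. This bounds the second term, and (i) bounds the first.
\end{proof}

For a sequence $h=(h_0,\dots,h_N)$, define the local norm
\begin{equation}\label{eq:norm}
 \|h\|_t^2:=\max_{0\le j\le N}\frac1{\sigma_j(t)^2}\Big(\|h_j\|^2+\sum_{i<j}D_i\big(u_i(t),\varphi_i(t)\big)[h_i]\Big).
\end{equation}
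In particular, $\|h_j\|\le\sigma_j(t)\|h\|_t$. Put
\[
 \nu:=\sqrt{n(1+N/b)} .
\]

\begin{theorem}\label{thm:path}
Under Assumption \ref{ass}, the path \eqref{eq:path} has the following properties.
\begin{itemize}
\item[(i)] $\|u_j(t)\|\le2R$ for all $j$ and $t$.
\item[(ii)] $\|\dot u(t)\|_t\le11\nu$, except at finitely many times.
\item[(iii)] $\|h\|_{t'}\le e^{26p\nu|t-t'|}\|h\|_t$ for all $h$, $t$ and $t'$.
\item[(iv)] If $\|w_j-u_j(2b)\|\le\sigma_j(2b)$ for all $j$, then $w$ is an $\varepsilon$-solution.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:smooth}(i) with $(x',\sigma')=(0,0)$ gives
\begin{equation}\label{eq:Gbound}
 \|G_i(u_i,\sigma_i)\|\le\|T_i(0)\|+\big(\|u_i\|^2+R^2\varphi_i^2\big)^{1/2}.
\end{equation}
Multiply by $\cos\varphi_i$ and use $\varphi\cos\varphi\le\sin\varphi$. We get $\|u_{i+1}\|\le\|T_i(0)\|+\max\{\|u_i\|,R\}$. By induction, $\|u_j\|\le R+\sum_{i<j}\|T_i(0)\|$, which proves (i). It then follows from \eqref{eq:Gbound} that $\|G_i(u_i,\sigma_i)\|\le4R$.

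We next prove (ii). At the point $(u_i,\varphi_i)$, for $v\in\R^n$ and $s\in\R$,
\[
 H_i'v+s\,\partial_\varphi H_i=\cos\varphi_i\Big(\partial_xG_i\,v+\frac{Rs}{\sqrt n}\,\partial_\sigma G_i\Big)-s\sin\varphi_i\;G_i .
\]
By Lemma \ref{lem:smooth}(i), the vector in parentheses has squared norm at most $\|v\|^2+R^2s^2$. The Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:key}
 \|H_i'v+s\,\partial_\varphi H_i\|^2\le\|v\|^2+17R^2s^2 .
\end{equation}
Let $E_j=17R^2\sum_{i<j}\dot\varphi_i^2$. From \eqref{eq:dyn} and \eqref{eq:key} we obtain $\|\dot u_j\|^2\le E_j$. Also, $\dot u_{i+1}$ is the midpoint of $H_i'\dot u_i$ and $H_i'\dot u_i+2\dot\varphi_i\partial_\varphi H_i$. Thus \eqref{eq:key} gives
\[
 \|\dot u_{i+1}\|^2\le\tfrac12\|H_i'\dot u_i\|^2+\tfrac12\|\dot u_i\|^2+34R^2\dot\varphi_i^2 .
\]
Summation shows that $\sum_{i<j}(\|\dot u_i\|^2-\|H_i'\dot u_i\|^2)\le4E_j$. Since $N^{-1}\sum_{i<j}\|\dot u_i\|^2\le E_j$, we conclude that
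\[
 \|\dot u_j\|^2+\sum_{i<j}D_i[\dot u_i]\le6E_j .
\]
The indices $i<j$ with $\dot\varphi_i\ne0$ form an initial segment. On it, $|\dot\varphi_i|=\varphi_i$ is a geometric progression with ratio $e^{b/N}$, bounded by $\varphi_j$. Hence
\[
 \sum_{i<j}\dot\varphi_i^2\le\frac{\varphi_j^2}{1-e^{-2b/N}}\le\Big(1+\frac Nb\Big)\varphi_j^2 .
\]
So $6E_j\le102\nu^2\sigma_j^2$, which proves (ii).

By (ii) and Proposition \ref{prop:rigid}(i), for fixed $v\ne0$ the logarithmic derivative of $D_i(u_i(t),\varphi_i(t))[v]$ is at most $44p\nu+7p\sqrt n\le51p\nu$ in absolute value. That of $\sigma_j(t)^{-2}$ is at most $2\le p\nu$. Integrating these bounds in \eqref{eq:norm} proves (iii).

For $t\ge b$, every $\sigma_j(t)$ decays like $e^{-t}$. Since $u(t)\to z$, part (ii) gives
\[
 \|u_j(2b)-z_j\|\le11\nu\int_{2b}^\infty\sigma_j(t)\,dt=11\nu\,\sigma_j(2b).
\]
Now $\sigma_j(2b)\le\pi Re^{-b}/(2\sqrt n)$ and $1\le\nu\le\sqrt{nN}$. Under the hypothesis of (iv),
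\[
 \|w_j-z_j\|\le12\nu\,\sigma_j(2b)\le6\pi\sqrt N\,Re^{-b}\le\varepsilon R .\qedhere
\]
\end{proof}

\begin{remark}
The essential feature of \eqref{eq:key} is the absence of a mixed term $\|v\|\,|s|$. Changing the smoothing radius perturbs the input of $T_i$ by a vector of mean zero, and such a perturbation does not correlate with the displacement inherited from earlier steps. With the triangle inequality in place of \eqref{eq:key}, the speed bound would be linear in $N$ and nothing would be gained.
\end{remark}

\section{Fast parallel algorithms}\label{sec:disc}

Both algorithms follow the path on a grid $t_k=k\Delta$, $0\le k\le k_*$, with $\Delta=2b/k_*$. They use one round for each grid point. We write $\varphi_i^k$, $\sigma_i^k$ and $u_i^k$ for the values at $t_k$.

\subsection{Discretization by reweighting}

Samples of $T_i$ around one point determine its smoothing at all points within a few smoothing radii. By Theorem \ref{thm:path}(ii), the next point of the path lies in these neighborhoods simultaneously for all $i$. It can therefore be computed from a single batch of queries.

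\begin{algorithm}[H]
\caption{Path following by reweighting}\label{alg:reweight}
\begin{algorithmic}
\State Choose integers $k_*,Q\ge1$, and set $w^0=0$.
\For{$k=1,\dots,k_*$}
\State For each $i<N$, draw fresh Gaussian vectors $\xi_{i,1},\dots,\xi_{i,Q}$. In one round, obtain
\[
 c_i=T_i(w_i^{k-1}),\qquad d_{i,l}=T_i(w_i^{k-1}+\sigma_i^k\xi_{i,l})-c_i .
\]
\State Set $w_0^k=0$. For $i=0,\dots,N-1$, put $a_i=(w_i^k-w_i^{k-1})/\sigma_i^k$ and
\[
 w_{i+1}^k=\cos\varphi_i^k\Big(c_i+\frac1Q\sum_{l=1}^Qd_{i,l}\,e^{\ip{a_i}{\xi_{i,l}}-\|a_i\|^2/2}\Big).
\]
\EndFor
\State Return $w^{k_*}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reweight}
Let Assumption \ref{ass} hold, and take
\[
 k_*=\big\lceil44\sqrt{n(N+b)}+2b\big\rceil,\qquad Q=\big\lceil40k_*N^3(n+8b+32)e^{6b+8}\big\rceil .
\]
Then Algorithm \ref{alg:reweight} returns an $\varepsilon$-solution with probability at least $0.9$. Consequently, such a solution can be found in $\bigO(\sqrt{nN}+\log(1/\varepsilon))$ rounds with $\mathrm{poly}(n,N,1/\varepsilon)$ queries.
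\end{theorem}

\begin{proof}
Since $\Delta\le1$ and $\sigma_i(t)\le e^{t_k-t}\sigma_i^k$ for $t\le t_k$, Theorem \ref{thm:path}(ii) gives
\begin{equation}\label{eq:move}
 \|u_i^k-u_i^{k-1}\|\le11\nu(e^\Delta-1)\sigma_i^k\le22\nu\Delta\,\sigma_i^k\le\sqrt b\,\sigma_i^k .
\end{equation}
Let $\delta=Re^{-2b}/(N\sqrt n)$. By \eqref{eq:schedule}, $N\delta\le\sigma_i^k\le2Ne^{2b}\delta$. Call the pair $(k,i)$ \emph{good} if
\[
 \|w_{i+1}^k-H_i(w_i^k,\varphi_i^k)\|\le\delta .
\]
Order the pairs lexicographically, and condition on the samples of all pairs before $(k,i)$. This fixes $w_i^{k-1}$ and $w_i^k$, while the samples of $(k,i)$ remain independent standard Gaussians.

Suppose that all earlier pairs are good. Nonexpansiveness gives $\|w_i^k-u_i^k\|\le N\delta$ and $\|w_i^{k-1}-u_i^{k-1}\|\le N\delta$. With \eqref{eq:move}, this shows $\|a_i\|\le\sqrt b+2$, and hence $\|a_i\|^2\le2b+8$. By Lemma \ref{lem:smooth}(ii) and Chebyshev's inequality, the conditional probability that $(k,i)$ is not good is at most
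\[
 \frac{4N^2e^{4b}\,e^{2b+8}(n+8b+32)}{Q}\le\frac1{10k_*N}.
\]
Thus all pairs are good with probability at least $0.9$. In that case $\|w_j^{k_*}-u_j(2b)\|\le N\delta\le\sigma_j(2b)$ for all $j$, and Theorem \ref{thm:path}(iv) applies.

If $n\le N$, then $\sqrt{nb}\le\sqrt{nN}+b$, so $k_*=\bigO(\sqrt{nN}+\log(1/\varepsilon))$. If $n>N$, direct evaluation takes $N\le\sqrt{nN}$ rounds.
\end{proof}

\subsection{Newton discretization and convergence analysis}

Between two rounds, Algorithm \ref{alg:reweight} runs a nonlinear recursion of length $N$. It saves rounds of queries but not arithmetic depth. We now replace that recursion by an affine one.

\begin{algorithm}[H]
\caption{Path following by Newton steps}\label{alg:newton}
\begin{algorithmic}
\State Choose integers $k_*,Q\ge1$, and set $w^0=0$.
\For{$k=1,\dots,k_*$}
\State Obtain $c_i$ and $d_{i,l}$ in one round, as in Algorithm \ref{alg:reweight}, and form
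\[
 \widehat H_i=\cos\varphi_i^k\Big(c_i+\frac1Q\sum_{l=1}^Qd_{i,l}\Big),\qquad
 \widehat J_i=\frac{\cos\varphi_i^k}{Q\sigma_i^k}\sum_{l=1}^Qd_{i,l}\,\xi_{i,l}^\top .
\]
\State Solve the linear system $w_0^k=0$, \ $w_{i+1}^k=\widehat H_i+\widehat J_i(w_i^k-w_i^{k-1})$, \ $0\le i<N$.
\EndFor
\State Return $w^{k_*}$.
\end{algorithmic}
\end{algorithm}

The next lemma shows that the exact Newton step converges quadratically, with a constant that is only logarithmic in $N$. The $N$ Taylor remainders are bounded by the dissipation, whose sum is part of the local norm.

\begin{lemma}\label{lem:newton}
Fix $t$, and abbreviate $u=u(t)$ and $H_i=H_i(\cdot,\varphi_i(t))$. Suppose that $w_0=0$ and $\eta:=\|w-u\|_t\le1/(8p)$. Define
\[
 w_0^+=0,\qquad w_{i+1}^+=H_i(w_i)+H_i'(w_i)(w_i^+-w_i).
\]
Then $\|w^+-u\|_t\le84p\,\eta^2$.
\end{lemma}

\begin{proof}
Put $h=u-w$, $v=u-w^+$, $V=\|v\|_t$, $J_i=H_i'(w_i)$ and $\kappa=4p\eta\le1/2$. Write $|y|_i=D_i(u_i)[y]^{1/2}$. Taylor's formula gives $v_0=0$ and
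\begin{equation}\label{eq:verr}
 v_{i+1}=J_iv_i+r_i,\qquad r_i=\int_0^1(1-s)H_i''(w_i+sh_i)[h_i,h_i]\,ds .
\end{equation}
Let $x$ lie on the segment between $w_i$ and $u_i$. Since $\|h_i\|\le\eta\sigma_i$ and $e^\kappa\le2$, Proposition \ref{prop:rigid}(i) implies
\begin{equation}\label{eq:compare}
 \tfrac12|y|_i^2\le D_i(x)[y]\le2|y|_i^2\qquad\text{for all }y .
\end{equation}
Parts (ii) and (iii) of that proposition, with $\|v_i\|\le V\sigma_i$, now give
\begin{gather*}
 \|H_i''(x)[h_i,h_i]\|\le\sqrt2\kappa|h_i|_i,\qquad\|(H_i'(x)-J_i)v_i\|\le\sqrt2\kappa|v_i|_i,\\
 |\ip{H_i'(x)v_i}{H_i''(x)[h_i,h_i]}|\le2\kappa|h_i|_i|v_i|_i+4pV|h_i|_i^2 .
\end{gather*}
Insert these bounds in the integral for $r_i$ and use $2\kappa^2\le\kappa$. We obtain
\[
 \gamma_i:=2|\ip{J_iv_i}{r_i}|+\|r_i\|^2\le3\kappa|h_i|_i|v_i|_i+(4pV+\kappa^2)|h_i|_i^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:norm},
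\[
 \Gamma_j:=\sum_{i<j}\gamma_i\le\sigma_j^2\,(4\kappa\eta V+\kappa^2\eta^2).
\]
On the other hand, \eqref{eq:verr} gives $\|v_{i+1}\|^2\le\|J_iv_i\|^2+\gamma_i$, and so
\[
 \|v_j\|^2+\sum_{i<j}\big(\|v_i\|^2-\|J_iv_i\|^2\big)\le\Gamma_j .
\]
All terms on the left are nonnegative, and $\Gamma_j$ is nondecreasing. Hence $\|v_i\|^2\le\Gamma_j$ for $i\le j$, and $\sum_{i<j}D_i(w_i)[v_i]\le2\Gamma_j$. By \eqref{eq:compare}, $\|v_j\|^2+\sum_{i<j}|v_i|_i^2\le5\Gamma_j$. Dividing by $\sigma_j^2$ and maximizing over $j$ yields
\[
 V^2\le20\kappa\eta V+5\kappa^2\eta^2 .
\]
Therefore $V\le21\kappa\eta=84p\eta^2$.
\end{proof}

\begin{theorem}\label{thm:newton}
Let Assumption \ref{ass} hold, and take
\[
 k_*=\lceil2\cdot10^5\,p\nu b\rceil,\qquad\gamma=\frac{10^{-3}}p,\qquad\delta=\frac{\gamma}{18N^{3/2}},\qquad Q=\Big\lceil\frac{110\,n^2Nk_*}{\delta^2}\Big\rceil .
\]
With probability at least $0.9$, Algorithm \ref{alg:newton} satisfies $\|w^k-u^k\|_{t_k}\le\gamma$ for all $k$ and returns an $\varepsilon$-solution. It uses
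\[
 k_*=\bigO\big(\sqrt{nb(N+b)}\,\log N\big)
\]
rounds, $\mathrm{poly}(n,N,b)$ queries and arithmetic operations, and arithmetic depth $\bigO(\log^2(nNb))$ per round. These conclusions remain true if each answer has an arbitrary error of norm at most $Re^{-2b}/\sqrt{nQ}$.
\end{theorem}

\begin{proof}
We first bound the sampling errors. The permitted oracle error is at most $\sigma_i^k/\sqrt Q$. Condition on the earlier rounds, and use \eqref{eq:stein} and $\E\|\xi\|^4=n(n+2)$. The root mean square error of $\widehat H_i$ is at most $(\sqrt n+1)\sigma_i^k/\sqrt Q\le2\sqrt n\,\sigma_i^k/\sqrt Q$. That of $\widehat J_i$, in Frobenius norm, is at most $(\sqrt{n(n+2)}+2\sqrt n)/\sqrt Q\le3n/\sqrt Q$. Thus the inequalities
\begin{equation}\label{eq:sample}
 \|\widehat H_i-H_i(w_i^{k-1},\varphi_i^k)\|\le\delta\sigma_i^k,\qquad\|\widehat J_i-H_i'(w_i^{k-1},\varphi_i^k)\|\le\delta
\end{equation}
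fail for a given pair $(k,i)$ with probability at most $11n^2/(Q\delta^2)$. They hold for all pairs with probability at least $0.9$, and we assume this from now on.

We prove $\|w^k-u^k\|_{t_k}\le\gamma$ by induction. It holds for $k=0$ because $u(0)=0$. Suppose it holds for $k-1$. Since $\Delta\le10^{-5}/(p\nu)$, Theorem \ref{thm:path}(ii) and (iii) give
\[
 \|w^{k-1}-u^k\|_{t_k}\le e^{26p\nu\Delta}(\gamma+11\nu\Delta)\le2\gamma .
\]
Let $w^+$ be the exact Newton step from $w^{k-1}$ at time $t_k$. By Lemma \ref{lem:newton},
\[
 \|w^+-u^k\|_{t_k}\le336p\gamma^2\le\gamma/2 .
\]
In particular, $\|w_i^+-w_i^{k-1}\|\le\sigma_i^k$. From \eqref{eq:sample}, the numbers $e_i=\|w_i^k-w_i^+\|$ satisfy $e_0=0$ and
\[
 e_{i+1}\le(1+\delta)e_i+2\delta\sigma_i^k .
\]
Since $N\delta\le1$ and the radii are nondecreasing in $i$, we get $e_i\le6N\delta\sigma_i^k$. Using $D_i[y]\le(1+1/N)\|y\|^2$, we conclude that
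\[
 \|w^k-w^+\|_{t_k}\le6N\delta\sqrt{N+2}\le\gamma/2 .
\]
This completes the induction. Theorem \ref{thm:path}(iv) shows that the output is an $\varepsilon$-solution.

The sample averages have arithmetic depth $\bigO(\log Q)$. The linear system is solved by computing all prefix compositions of $N$ affine maps. This takes $\bigO(\log N)$ layers of matrix products \cite{LF}, each of depth $\bigO(\log n)$.
\end{proof}

\begin{remark}\label{rem:scale}
If $b\le N$, Theorem \ref{thm:newton} gives $\bigO(\sqrt{nNb}\log N)$ rounds and $\mathrm{poly}(n,N)$ work. If $b>N$, direct evaluation satisfies the same bounds.

Some expansion is also allowed. Suppose that $T_i$ is $l_i$-Lipschitz with known $l_i\ge1$, and put $\Lambda_i=l_0\cdots l_{i-1}$. The maps $x\mapsto T_i(\Lambda_ix)/\Lambda_{i+1}$ satisfy Assumption \ref{ass} with the same $R$, and their trajectory is $z_i/\Lambda_i$. Both theorems therefore apply with $\varepsilon/\Lambda_N$ in place of $\varepsilon$. For $l_i=e^\omega$, the number of Newton rounds is $\bigO((N\sqrt{n\omega}+\sqrt{nNb})\log N)$.
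\end{remark}

\subsection{A lower bound}

We now show that the requirement $N\gg n$ is necessary. As in Nemirovski's parallel lower bound \cite{Nem}, each round reveals only one of a sequence of random directions. Here the directions are hidden in balls. At polynomial work, this shrinks the trajectory by a relative amount of only $\bigO(\log(nN)/n)$ per step.

\begin{theorem}\label{thm:lower}
Suppose that a randomized algorithm makes at most $W\ge1$ queries and, on every instance satisfying Assumption \ref{ass}, finds $z_N$ within $\varepsilon R$ with probability greater than $1/2$. Then its worst-case number of rounds is at least
\[
 m:=\min\Big\{N,\Big\lfloor\frac{(n-1)\log(1/\varepsilon)}{\log(2W)}\Big\rfloor\Big\}.
\]
\end{theorem}

\begin{proof}
Assume $m\ge1$, and put $\theta=(2W)^{-1/(n-1)}<1$. Then $\varepsilon\le\theta^m$. Let $e$ be uniform on the unit sphere, and fix $y\in\R^n$. If $\|e-y\|\le\theta$, then $e$ and $y$ form an acute angle whose sine is at most $\theta$. Hence
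\begin{equation}\label{eq:cap}
 \Pr(\|e-y\|\le\theta)\le\frac{\int_0^\theta s^{n-2}(1-s^2)^{-1/2}\,ds}{2\int_0^1s^{n-2}(1-s^2)^{-1/2}\,ds}\le\frac{\theta^{n-1}}2=\frac1{4W},
\end{equation}
where the second inequality follows by substituting $s=\theta s'$.

Choose independent uniform unit vectors $e_1,\dots,e_m$, and let $r_i=\theta^{i-1}R$. Define
\[
 T_0(x)=r_1e_1,\qquad T_i(x)=\big(r_{i+1}-\|x-r_ie_i\|\big)_+\,e_{i+1}\quad(1\le i<m),
\]
and let the remaining maps be the identity. All these maps are nonexpansive, $\sum_i\|T_i(0)\|=R$, and $z_N=r_me_m$.

Suppose that the algorithm uses at most $m-1$ rounds. Run it with a modified oracle, which in round $k$ answers $0$ to every query with $k\le i<m$ and answers the other queries correctly. The modified answers up to round $k$ depend only on $e_1,\dots,e_k$ and the internal randomness. So the point $x$ of a query $(i,x)$ in round $k\le i<m$ is independent of $e_i$. Its answer can be wrong only if $\|x/r_i-e_i\|\le\theta$. By \eqref{eq:cap}, the modified run and the true run coincide with probability at least $3/4$.

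The output of the modified run is independent of $e_m$. Since $\varepsilon R\le\theta r_m$, \eqref{eq:cap} shows that it is within $\varepsilon R$ of $z_N$ with probability at most $1/4$. The true run thus succeeds with probability at most $1/2$ on average over the instance, which is a contradiction.
\end{proof}

\begin{corollary}
Fix $c>0$, let $\varepsilon=(nN)^{-c}$, and let $N\to\infty$ with $n=n(N)\ge2$. A randomized algorithm with $\mathrm{poly}(n,N)$ queries can find $\varepsilon$-solutions for all nonexpansive instances, with probability $0.9$ and in $o(N)$ rounds, if and only if $N/n\to\infty$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:reweight}. If $N/n$ is bounded along a subsequence, then along it $\log(1/\varepsilon)/\log(2W)$ is bounded away from zero, and Theorem \ref{thm:lower} gives $\Omega(N)$ rounds.
\end{proof}

The lower bound concerns the whole class of nonexpansive maps. It is not asserted for the particular methods in the next section.

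\section{Applications to saddle point problems}\label{sec:app}

In this section $z=(x,y)$, and $n$ is the sum of the primal and dual dimensions.

\subsection{Nonsmooth bilinear problems}

Let $f_i$ and $g_i$ be proper, closed and convex, and let $r,s>0$ satisfy $rs\|K\|^2<1$. Consider the Chambolle--Pock iteration
\[
 x_{i+1}=\operatorname{prox}_{rf_i}(x_i-rK^\top y_i),\qquad y_{i+1}=\operatorname{prox}_{sg_i}\big(y_i+sK(2x_{i+1}-x_i)\big).
\]
As observed in \cite{HY}, it can be written as $0\in P(z_{i+1}-z_i)+(\partial f_i\times\partial g_i+S)z_{i+1}$, where
\[
 P=\begin{pmatrix}r^{-1}I&-K^\top\\-K&s^{-1}I\end{pmatrix}\succ0,\qquad S=\begin{pmatrix}0&K^\top\\-K&0\end{pmatrix}.
\]
By monotonicity, each step is nonexpansive in the variable $P^{1/2}z$. Theorem \ref{thm:reweight} therefore computes all $N$ iterates, to relative accuracy $\varepsilon$ in the norm of $P$, in $\bigO(\sqrt{nN}+\log(1/\varepsilon))$ rounds of proximal evaluations. Theorem \ref{thm:newton} applies as well. The functions need not be smooth, and they need not have a common saddle point.

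\subsection{General convex-concave coupling}

For a smooth convex-concave function $\Phi_i$, the operator $B_i=(\nabla_x\Phi_i,-\nabla_y\Phi_i)$ is monotone. We allow an additional known bilinear term and treat it implicitly, as in \cite{HF}. This gives the descent-ascent scheme
\begin{equation}\label{eq:gda}
 z_{i+1}=(I+\tau S)^{-1}\big(z_i-\tau B_i(z_i)\big),\qquad0\le i<N,
\end{equation}
on a time interval of length $\mathsf T=\tau N$. The choice $S=0$ gives ordinary gradient descent-ascent.

\begin{corollary}\label{cor:gda}
Let $n\ge2$ and $0<\varepsilon\le1/2$. Let $S$ be a known skew-symmetric matrix, let every $B_i$ be monotone and $L$-Lipschitz, and suppose that $0<\tau L\le\min\{1/2,N^{-1/2}\}$. Put
\[
 R=\tau\sum_{i<N}\|B_i(z_0)+Sz_0\|,\qquad M=2+\lceil4L\mathsf T\rceil .
\]
With probability at least $0.8$, all iterates of \eqref{eq:gda} can be computed within $\varepsilon R$ in
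\[
 \bigO\big(\sqrt{nM}\log^3(nM/\varepsilon)\big)
\]
rounds, using $\mathrm{poly}(n,N,\log(1/\varepsilon))$ evaluations of the $B_i$.
\end{corollary}

\begin{proof}
Replacing $B_i$ by $B_i(\cdot+z_0)+Sz_0$, we may take $z_0=0$. The case $R=0$ is trivial. Each step is $(1+\tau^2L^2)^{1/2}$-Lipschitz, and the product of all these constants is at most $\sqrt e<2$. Divide the steps into consecutive groups of size $m=\lfloor1/(2\tau L)\rfloor\ge1/(4\tau L)$, the last possibly smaller. After padding with identities, this gives $M$ composite maps $U_j$ with $\sum_j\|U_j(0)\|\le2R$.

Apply Theorem \ref{thm:newton} to these maps, rescaled as in Remark \ref{rem:scale}, with parameters $2R$ and $\varepsilon/16$. Let $\ell=\log(nM/\varepsilon)$. In $\bigO(\sqrt{nM}\ell^2)$ rounds of evaluations of the $U_j$, we obtain the states at the ends of the groups within $\varepsilon R/4$. Each evaluation may have an error $Re^{-C\ell}$, for a sufficiently large absolute constant $C$.

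To evaluate a group from an initial point $x$, use the Picard iteration
\[
 y_{i+1}^{l+1}=(I+\tau S)^{-1}\big(y_i^{l+1}-\tau B_i(y_i^l)\big),
\]
where the first state of the group is fixed at $x$ and the others start at $0$. Each iteration takes one round. It halves the maximal error, because $m\tau L\le1/2$ and $\|(I+\tau S)^{-1}\|\le1$. The initial error is at most $2(\|x\|+R)$. So $\bigO(\ell)$ iterations give the required accuracy for all $\|x\|\le Re^{\bigO(\ell)}$.

For the analysis, let larger queries be answered exactly. On the success event of Theorem \ref{thm:newton}, Theorem \ref{thm:path}(i) bounds every query by $\bigO(R(1+\|\xi\|))$, where $\xi$ is its Gaussian sample. By Markov's inequality, all samples have norm $e^{\bigO(\ell)}$ with probability at least $0.9$. Thus, with probability at least $0.8$, the algorithm succeeds and makes no larger query. One more Picard computation, in all groups at once, recovers the intermediate states within $\varepsilon R$.
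\end{proof}

For fixed $L$, $\mathsf T$ and relative accuracy, the number of rounds depends neither on $\tau$ nor on $S$. Picard iteration on consecutive time windows takes at least of order $L\mathsf T$ rounds. Corollary \ref{cor:gda} improves on this as soon as $L\mathsf T$ exceeds $n$ by a polylogarithmic factor.

\section{Conclusion}\label{sec:concl}

At inverse polynomial relative accuracy and polynomial work, any $N$ nonexpansive steps in Euclidean $\R^n$ can be evaluated by a randomized algorithm in $\bigO(\sqrt{nN})$ rounds. The same bound holds for arithmetic depth up to logarithmic factors, and only a constant-factor speedup is possible in general when $N=\bigO(n)$. The treatment of rotation by linear systems, which is explicit for bilinear saddle point problems, thus extends to unknown, nonlinear and nonsmooth dynamics. The reason is that after Gaussian smoothing, the departure from linearity is bounded by dissipation. The results concern trajectories, and do not improve the complexity of finding one saddle point of a fixed problem. It remains open to close the gap between $n$ and $\sqrt{nN}$ for $N\gg n$, and to reduce the total work.

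\end{document}
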